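# A Backward Window of Length $N$ Loses Only $O(1/N)$ of the Attainable Gain in Simultaneous Estimation and Control of Nonlinear Systems with Additive Disturbances

Claude

*Autonomous unpublished manuscript*

## Summary

In this work we study how much disturbance attenuation is lost when output feedback is restricted to finite windows. The plant is a discrete-time nonlinear system with additive disturbances on every state and output. We assume that some causal controller, of any complexity, achieves a global finite $\ell_p$ gain from the disturbances to the state and input, with a bias proportional to $|x_0|^p$.

We propose a min–max scheme for simultaneous moving horizon estimation and control that stores the last $N_e$ samples and $N_e+1$ scalars. With an infinite forward window, it achieves the same gain up to $O(1/N_e)$. No continuity, incremental detectability or filter stability is needed. For $p=2$, this order is optimal, in the worst case over plants, among controllers that come to rest when their window does.

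Under linear growth bounds, the forward window can also be finite, with no terminal cost. The closed loop is then exponentially input-to-state stable. For bounded initial states and disturbances, the gain is recovered up to $O(\varepsilon)$ and a residual $\delta$ per step, with a forward window polynomial in $1/\varepsilon$ and logarithmic in $1/\delta$. The cost of solving the min–max problems is not addressed.

## 1 Introduction

Model predictive control (MPC) replaces an infinite-horizon control problem by a sequence of problems over a finite forward window [1]. For undisturbed systems with measured state, the price of this replacement is well understood. A bound on the optimal cost determines a stabilising window length, even when the terminal cost is not a control Lyapunov function [2].

When only noisy outputs are available, the past must be truncated too. Moving horizon estimation (MHE) does so with a finite backward window and an arrival cost [3]. Its modern theory rests on incremental input/output-to-state stability (i-IOSS), which makes trajectories with similar data and disturbances approach each other [1].

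Nonlinear systems obey no general separation principle, so several authors have merged the two problems. Copp and Hespanha [4] posed a single min–max problem and proved boundedness under observability, controllability and saddle-point assumptions. Deniz et al. [5] related the lengths of both windows to robust stability for i-IOSS systems. They also proposed the infinite-horizon problem, with its finite $\ell_p$ gain, as the benchmark for any practical scheme. Schiller et al. [6] recently established local exponential input-to-state stability of sequential and joint schemes under exponential i-IOSS and terminal ingredients. These works do not determine how much of the benchmark gain survives the truncation.

The optimal gain is achieved by feedback of an information state [7,8], which is in general infinite-dimensional. Exact reductions are known under certainty equivalence [9], for noise-free outputs with finitely many preimages [10], and for finite families of linear models [11]. Dave et al. [12] bound the loss in discounted worst-case control in terms of the error of a given approximate information state. In stochastic control, Kara and Yüksel [13] obtain near-optimal finite windows under filter stability. Chatterjee et al. [14] show that finite memory is near-optimal for the average cost of finite models.

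In this article we compare a moving horizon scheme directly with an arbitrary causal controller that has a global finite gain. The disturbances are additive. There are three results.

1. With an infinite forward window, a backward window of length $N_e$ loses $O(1/N_e)$ of the gain. The plant maps are arbitrary, and the constant is explicit and independent of the dimensions (Theorem 1).
2. Under linear growth bounds, both windows can be finite. This gives exponential input-to-state stability. For bounded initial states and disturbances, it also gives nearly the benchmark gain, up to an arbitrarily small residual (Theorem 2).
3. For $p=2$, the order $1/N_e$ cannot be improved, in the worst case over plants, by controllers that come to rest when their window does (Theorem 3).

The main new element is the arrival cost. The maximiser may start its trajectory at any instant of the backward window, and each instant carries one recursively updated scalar. In effect, the controller guards against trajectories that are cut and restarted through the origin at least once per window. Every true trajectory can be cut in this way at a relative cost $O(1/N_e)$, without changing the data.

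The position of the cuts is handled by averaging. This device comes from the shifting technique of Hochbaum and Maass [15], and a related average is used in online optimisation [16]. The min–max criterion is the usual one of $H_\infty$ control [8,9].

Section 2 states the problem and the scheme. Section 3 contains the results, Section 4 two examples, and Section 5 the conclusions. The proofs are given in the appendices.

## 2 Preliminaries and setup

### 2.1 Notation

The integers in $[a,b]$ are denoted by $\mathbb Z_{[a,b]}$, and $|\cdot|$ is the Euclidean norm. Empty sums are zero. Throughout, $p\in[1,\infty)$ is fixed. By convexity, for $0<\varepsilon<1$,

$$|\xi+\zeta|^p\le(1-\varepsilon)^{1-p}|\xi|^p+\varepsilon^{1-p}|\zeta|^p. \tag{1}$$

### 2.2 Problem statement

Consider the system

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=h(x_k)+v_k, \tag{2}$$

where $x_k,w_k\in\mathbb R^{n_x}$, $y_k,v_k\in\mathbb R^{n_y}$ and $u_k\in\mathcal U\subseteq\mathbb R^{n_u}$. The maps $f,h$ and the nonempty set $\mathcal U$ are arbitrary. The control and estimation stage costs are

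$$\ell_c(x,u)=|x|^p+|u|^p,\qquad \ell_e(w,v)=|w|^p+|v|^p .$$

Along the true trajectory we write $\ell_k=\ell_c(x_k,u_k)$ and $d_k=\ell_e(w_k,v_k)$.

A *controller* is any sequence of maps $u_k=\kappa_k(y_0,\dots,y_k)\in\mathcal U$. It *attains the level* $\gamma_0>0$ if there is $L_0\ge0$ such that

$$\sum_{k=0}^T\ell_k\le\gamma_0\sum_{k=0}^Td_k+L_0|x_0|^p \tag{3}$$

for all $T$, all initial states and all disturbances. Thus $\gamma_0^{1/p}$ bounds the $\ell_p$ gain, and $p=2$ gives the nonlinear $H_\infty$ problem.

**Assumption 1.** Some controller $\kappa^*$ satisfies (3).

The scheme uses the constants $\gamma_0$ and $L_0$, but not $\kappa^*$. Its parameters are a window length $N_e\ge1$ and weights

$$\gamma_0\le\gamma\le2^{p-1}\gamma_0,\qquad L:=\max\{L_0,\,4^{p-1}\gamma_0\}. \tag{4}$$

In particular, $2^{p-1}\gamma\le L$.

Let $I_k:=\mathbb Z_{[\max\{0,k-N_e\},\,k]}$. At time $k$ the scheme holds the outputs and past inputs with indices in $I_k$. It also holds one real number $a_j$ for each $j\in I_k$, starting from $a_0=0$.

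A *policy* $\pi$ at time $k$ consists of an input $\pi_k\in\mathcal U$ and maps $\pi_i(\hat y_{k+1},\dots,\hat y_i)\in\mathcal U$ for $i>k$.

A *scenario* at time $k$ consists of a starting time $j\in I_k$, a final time $t\ge k$, a state $\hat x_j$ and disturbances $(\hat w_i,\hat v_i)_{i=j}^t$, subject to

$$
\begin{aligned}
&\hat x_{i+1}=f(\hat x_i,\hat u_i)+\hat w_i,\qquad \hat y_i=h(\hat x_i)+\hat v_i,\\
&\hat y_i=y_i\ \ (i\le k),\qquad \hat u_i=u_i\ \ (i<k),\qquad \hat u_i=\pi_i(\hat y_{k+1},\dots,\hat y_i)\ \ (i\ge k).
\end{aligned}
$$

Its value is

$$\Psi:=a_j-L|\hat x_j|^p+\sum_{i=j}^{t}\big(\ell_c(\hat x_i,\hat u_i)-\gamma\,\ell_e(\hat w_i,\hat v_i)\big). \tag{5}$$

For a forward window $H\in\{1,2,\dots,\infty\}$, the simultaneous estimation and control problem is

$$\inf_\pi J_{k,H}(\pi),\qquad J_{k,H}(\pi):=\sup\{\Psi:\ \text{scenarios at time }k\text{ with }t<k+H\}. \tag{6}$$

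A policy is selected and $u_k=\pi_k$ is applied. The arrival cost is then updated by a moving horizon estimation problem:

$$a_{k+1}:=\sup\big\{\Psi-L|f(\hat x_k,u_k)|^p:\ \text{scenarios at time }k\text{ with }t=k,\ \hat w_k=0\big\}. \tag{7}$$

**Remark 1.** The infimum in (6) need not be attained. We only require the selected policy to meet a prescribed upper bound, and we prove that such a policy exists. Every minimiser then meets the bound.

### 2.3 Relationship with MHE and MPC

With its sign reversed, the backward part of (5) is an MHE criterion with arrival cost $L|\hat x_j|^p-a_j$, less the control cost already incurred. The forward part is min–max MPC over feedback policies [17], with no terminal cost or constraint. The worst scenarios depend on the policy, so no single state estimate passes from one problem to the other.

The scheme differs from those in [4–6] in three respects. It optimises over policies, it retains past control costs, and it treats the starting time $j$ as a decision variable. If $j$ were fixed, the number $a_j$ would have no effect on the minimisers.

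## 3 Robust stability and attainable gain

We first analyse the backward window, then the forward window, and finally the closed loop.

### 3.1 Estimation problem

The first lemma shows that moving the backward window never makes the problem harder.

**Lemma 1.** Suppose that $J_{k,H}(\pi)\le b<\infty$ and that $u_k=\pi_k$ is applied. Then $-\infty<a_{k+1}\le b$. If $H\ge2$, the policy $\pi^+$ obtained by substituting the measured $y_{k+1}$ into the tail of $\pi$ satisfies

$$J_{k+1,H-1}(\pi^+)\le b,$$

where $\infty-1=\infty$.

**Proof.** See Appendix A. □

The second lemma shows that the window accounts for almost all of the discarded past. Define

$$\beta:=2^pL/N_e .$$

**Lemma 2.** Consider a run of (2) and (7) in which $a_0,\dots,a_t$ are finite. Let $\pi$ be a policy at time $t$ with $\pi_t=u_t$. Then, for $0\le s\le t$ and every $H\ge 1$,

$$\sum_{i=s}^t\big((1-\beta)\ell_i-(\gamma+\beta)d_i\big)\le J_{t,H}(\pi)-a_s+L|x_s|^p. \tag{8}$$

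**Proof.** See Appendix A. □

The interval $\mathbb Z_{[s,t]}$ may be arbitrarily longer than the window.

### 3.2 Control problem

A finite forward window has to be extended from time to time. The following assumption lets us bound the price of an extension.

**Assumption 2.** The set $\mathcal U$ contains $0$, and there is $c\ge1$ such that, for all $x$ and all $u\in\mathcal U$,

$$|f(x,0)|\le c|x|,\qquad |f(x,u)-f(x,0)|\le c|u|,\qquad |h(x)|\le c|x|.$$

**Remark 2.** These inequalities hold when $f$ and $h$ are globally Lipschitz and vanish at the origin. They do not require continuity in $x$.

Fix $\varepsilon\in(0,1/2]$ and set

$$\gamma:=(1-\varepsilon)^{1-p}\gamma_0,\qquad G:=1+c^p\big(L+\gamma_0\,\varepsilon^{1-p}\big). \tag{9}$$

This choice satisfies (4). The size of the data in the backward window is measured by

$$m_i:=|u_i|^p+|y_i|^p\quad(m_i:=0\text{ for }i<0),\qquad D_k:=\sum_{i=k-N_e}^{k-1}m_i .$$

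**Lemma 3.** Let Assumptions 1 and 2 hold, with $\gamma$ and $G$ given by (9). Whenever $a_0,\dots,a_k$ are finite, there is a policy such that

$$J_{k,\infty}(\pi)\le a_k+GD_k .$$

**Proof.** See Appendix B. □

Define

$$\bar c:=3^{p-1}c^p,\qquad K:=30\,\bar c\,G,\qquad \lambda:=e^{-1/(N_eK)},\qquad N_0:=\lceil N_eK\ln K\rceil. \tag{10}$$

Choose $\delta>0$ and an integer $N_c\ge N_0$. The forward window is restored to length $N_c$ at certain *renewal times*, and it shrinks in between.

**Rule R.**

1. Time $0$ is a renewal time. After a renewal time $\tau$, the next one is the first $k\in\mathbb Z_{[\tau+N_0,\,\tau+N_c]}$ with
$$GD_k\le\delta+\varepsilon\sum_{i=\tau}^{k-1}m_i. \tag{11}$$
If there is no such $k$, it is $\tau+N_c$.
2. At a renewal time, set $H_k=N_c$ and $b_k=a_k+GD_k$. At other times, set $H_k=H_{k-1}-1$ and $b_k=\min\{b_{k-1},\,a_k+GD_k\}$.
3. Select any policy with $J_{k,H_k}(\pi)\le b_k$, apply $u_k=\pi_k$, and perform the update (7).

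The rule adds two scalars and a counter to the memory of the scheme.

### 3.3 Simultaneous estimation and control

The first theorem isolates the price of the backward window.

**Theorem 1.** Let Assumption 1 hold, let the weights satisfy (4), and let $N_e>2^pL$. At each time select any policy with $J_{k,\infty}(\pi)\le0$. Such a policy always exists, and

$$\sum_{k=0}^T\ell_k\le\frac{\gamma+\beta}{1-\beta}\sum_{k=0}^Td_k+\frac{L}{1-\beta}|x_0|^p,\qquad \beta=\frac{2^pL}{N_e}, \tag{12}$$

for all $T$, all initial states and all disturbances.

**Proof.** See Appendix A. □

With $\gamma=\gamma_0$, the level is $\gamma_0+O(1/N_e)$. Hence the infimum of the levels attained by these schemes equals the infimum over all causal controllers. The information state is replaced by $N_e(n_u+n_y+1)+1$ stored numbers, whatever the state dimension.

**Remark 3.** The guarantee does not rely on encoding the past in the digits of a real number. It holds for every admissible selection of policies. Moreover, if each $a_k$ is rounded down by at most $\eta_k$, then (12) holds with the additional term $(1-\beta)^{-1}N_e^{-1}\sum_{k=1}^T\eta_k$. This is checked at the end of Appendix A.

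The second theorem makes both windows finite.

**Theorem 2.** Let Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,1/2]$ and $\delta>0$, and apply Rule R with the constants (9)–(10) and

$$N_e\ge2^pL/\varepsilon,\qquad N_c\ge N_0 .$$

**(i)** The rule is feasible at every time. For all initial states and disturbances,

$$|x_k|^p+|u_k|^p\le3K^2\Big(\lambda^k|x_0|^p+\sum_{j=0}^k\lambda^{k-j}d_j\Big). \tag{13}$$

**(ii)** Suppose in addition that $|x_0|^p\le R$, that $d_k\le R$ for all $k$, and that

$$N_c\ge N_0+\frac{N_eG}{\varepsilon}\ln\Big(1+\frac{N_eK^4R}{\delta}\Big). \tag{14}$$

Then, for all $T$,

$$(1-2\bar c\varepsilon)\sum_{k=0}^T\ell_k\le\big((1-\varepsilon)^{1-p}\gamma_0+2\bar c\varepsilon\big)\sum_{k=0}^Td_k+L|x_0|^p+\delta T. \tag{15}$$

**Proof.** See Appendix B. □

For fixed $p,c,\gamma_0,L_0$, a level $\gamma_0+O(\varepsilon)$ with residual $O(\delta)$ per step is therefore obtained, as $\varepsilon\to0$, with

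$$N_e=O(\varepsilon^{-1}),\qquad N_c=O\Big(\varepsilon^{-1-p}\ln\frac{1+R/\delta}{\varepsilon}\Big).$$

The stability estimate (13) is global and has no residual.

**Remark 4.** Summing an estimate of the form (13) gives one of the form (3). Under Assumption 2, Assumption 1 is thus necessary and sufficient for the existence of a controller with such an estimate. Whenever one exists, the finite-window scheme is another.

To state the lower bound, call a controller *$N$-forgetting* if $u_k=0$ whenever $k\ge N$ and $y_{k-N},\dots,y_k,u_{k-N},\dots,u_{k-1}$ all vanish.

Under Assumption 2, this class contains every controller of finite level that depends only on these samples, even discontinuously and in a time-varying way. To see this, apply (3) with zero initial state and zero disturbances. The class also contains the scheme with Rule R and $N_e=N$, as shown in Appendix C.

**Theorem 3.**

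**(i)** Let Assumptions 1 and 2 hold, let $N\ge2^{p+1}L$, and put $\beta=2^pL/N$. Some $N$-forgetting controller attains the level

$$\frac{(1-\beta)^{1-p}\gamma_0+\beta}{1-\beta}=\gamma_0+O(1/N).$$

**(ii)** Let $p=2$. For every $N\ge1$ there is a plant satisfying Assumptions 1 and 2 with $\gamma_0=L_0=4$ and $c=3$ on which no $N$-forgetting controller attains a level below

$$4+\frac1{21N}.$$

This plant has a scalar output, a two-valued input and $45N+3$ states. Its maps are globally Lipschitz, with constants independent of $N$.

**Proof.** See Example 2 and Appendix C. □

## 4 Examples

The first example is a scalar plant outside the i-IOSS theory. The second is the plant of Theorem 3(ii).

### 4.1 Example 1

For $\vartheta\ge1$, consider

$$x_{k+1}=\vartheta x_k+u_k+w_k,\qquad y_k=|x_k|+v_k,\qquad \mathcal U=\mathbb R .$$

With zero input and zero disturbances, the initial states $x_0\ne0$ and $-x_0$ give the same outputs, and their distance does not decay. The plant is therefore not i-IOSS. Kjellqvist [10] found a finite-dimensional information state for $\vartheta=1$ and $v\equiv0$, and noted that sensor noise is not covered by that construction.

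Assumption 2 is immediate. For Assumption 1 we use the alternating law $u_k=(-1)^k\vartheta y_k$, whose version for $\vartheta=1$ is mentioned in [10]. Put $e_k=\vartheta|v_k|+|w_k|$. For even $k$ we have $x_{k+1}\ge-e_k$, and

$$|x_{k+1}|\le2\vartheta|x_k|+e_k,\qquad |x_{k+2}|\le2\vartheta e_k+e_{k+1}.$$

Together with $|u_k|\le\vartheta|x_k|+e_k$, this gives (3) for some constants and every $p$. Theorems 1 and 2 then apply with any attainable level as $\gamma_0$. In particular, finite backward windows approach the optimal gain of the noisy problem.

### 4.2 Example 2

Let $p=2$, $n=45N+1$, $\mathcal U=\{0,1/3\}$ and

$$\phi(s):=\min\{1,\max\{0,6s-5\}\}.$$

The state is $x=(x^0,\dots,x^{n+1})$, with superscripts denoting components. The plant is given by

$$
\begin{aligned}
&f^0=0,\qquad f^1=\tfrac12\phi(2x^0),\qquad f^{i+1}=\tfrac12\phi(x^i)\quad(1\le i<n),\\
&f^{n+1}=(1-3u)\,\phi(x^n),\qquad h=\phi(2x^0).
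\end{aligned} \tag{16}
$$

A pulse is visible only when it enters the chain. The disturbance can carry it along at a price that exactly balances its cost at level $4$. The controller can cancel it only at the end. Appendix C shows that the delayed law

$$u_k=\begin{cases}1/3,&k\ge n\text{ and }y_{k-n}\ge1/4,\\ 0,&\text{otherwise,}\end{cases} \tag{17}$$

satisfies (3) with $\gamma_0=L_0=4$.

Now let an $N$-forgetting controller attain a level $\gamma'$. We may assume $\gamma'\le5$. Take $x_0=0$ and consider the output record with $y_1=1$ and $y_k=0$ for $k\ne1$. It can arise in two ways, and the controller responds to both with the same inputs.

*A false alarm.* Let $v_1=1$ be the only nonzero disturbance. The state stays at zero, so $\sum_k u_k^2\le5$ and at most $45$ inputs are nonzero. Since the controller is $N$-forgetting, the $l$-th nonzero input occurs no later than time $1+lN$. Hence $u_{n+1}=0$.

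*A true pulse.* Let $v\equiv0$, let $w^i_i=1/2$ for $0\le i\le n$, and let $w^{n+1}_{n+1}=1/3$. All other components are zero. Then $x^0_1=1/2$ and $x^i_{i+1}=1$ for $1\le i\le n$. Because $u_{n+1}=0$, we also have $x^{n+1}_{n+2}=4/3$. Therefore

$$\sum_{k=0}^{n+2}d_k=\frac{n+1}4+\frac19\le12N,\qquad \sum_{k=0}^{n+2}\ell_k\ge\frac14+n+\frac{16}9=4\sum_{k=0}^{n+2}d_k+\frac7{12}.$$

It follows that $\gamma'\ge4+7/(144N)>4+1/(21N)$.

## 5 Conclusions

For nonlinear systems with additive disturbances, every level attainable in the sense of (3) is attained up to $O(1/N_e)$ with a backward window of length $N_e$ and an infinite forward window. For $p=2$ this order is sharp, in the worst case over plants, among $N_e$-forgetting controllers. Under linear growth bounds, a finite forward window gives exponential input-to-state stability. For bounded initial states and disturbances it nearly preserves the gain, up to a prescribed residual.

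The results have three limitations. The disturbance must act on every state, and the benchmark (3) must be global. Problem (6) is an optimisation over policies, for which we give no efficient algorithm and claim no continuous solution. Finally, we have not shown that the bound (14) is optimal or that the residual in (15) is necessary. Future work may address these points, as well as hard state constraints.

## Appendix A. Proof of Theorem 1

In the appendices we write $N=N_e$.

**Proof of Lemma 1.** The set in (7) is nonempty: take $j=k$, any $\hat x_k$, and $\hat v_k=y_k-h(\hat x_k)$. Each of its scenarios is counted in $J_{k,H}(\pi)$. Hence $-\infty<a_{k+1}\le b$.

Let $H\ge2$. Take a scenario at time $k+1$ under $\pi^+$, with starting time $j$ and final time $t<k+H$. We must show that its value is at most $b$.

If $j\le k$, then $j\in I_k$. The same trajectory is a scenario at time $k$ under $\pi$, with the same value, and the claim follows.

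If $j=k+1$, write its value as $a_{k+1}-L|\xi|^p+\Sigma$, where $\xi$ is its initial state and $\Sigma$ is the sum in (5). Take any scenario in (7), with value $\Psi'$, and put $z=f(\hat x_k,u_k)$. Replace its last disturbance $\hat w_k=0$ by $\xi-z$, and continue with the given scenario. The result is a scenario at time $k$ under $\pi$, so

$$b\ge\Psi'-\gamma|\xi-z|^p+\Sigma\ge\big(\Psi'-L|z|^p\big)-L|\xi|^p+\Sigma .$$

The second inequality uses (1) with $\varepsilon=1/2$, and $2^{p-1}\gamma\le L$. The supremum of the term in parentheses is $a_{k+1}$, which proves the claim. □

**Proof of Lemma 2.** Along the true trajectory, put

$$r_i:=\ell_i-\gamma d_i,\qquad P_j:=a_j-L|x_j|^p,\qquad q_j:=2^pL\big(|x_j|^p+|w_{j-1}|^p\big).$$

Let $0\le j<j'\le\min\{j+N,t\}$. The true trajectory on $\mathbb Z_{[j,j'-1]}$, with $w_{j'-1}$ replaced by zero, is admissible in (7) at time $j'-1$. This replacement does not decrease its value. Since $f(x_{j'-1},u_{j'-1})=x_{j'}-w_{j'-1}$,

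$$a_{j'}\ge P_j+\sum_{i=j}^{j'-1}r_i-L|x_{j'}-w_{j'-1}|^p .$$

By (1) and $1+2^{p-1}\le2^p$, this gives

$$P_{j'}\ge P_j+\sum_{i=j}^{j'-1}r_i-q_{j'}. \tag{A1}$$

Fix a residue $\sigma$ modulo $N$. Let $j_0=s$, and let $j_1<\dots<j_l$ be the integers of $(s,t]$ congruent to $\sigma$, where $l=0$ is allowed. Consecutive terms differ by at most $N$, and $t-j_l<N$.

The true trajectory on $\mathbb Z_{[j_l,t]}$ is therefore a scenario at time $t$, so

$$J_{t,H}(\pi)\ge P_{j_l}+\sum_{i=j_l}^tr_i .$$

Chaining (A1) along $j_0,\dots,j_l$ yields

$$J_{t,H}(\pi)\ge P_s+\sum_{i=s}^tr_i-\sum_{\substack{s<j\le t\\ j\equiv\sigma\ (\mathrm{mod}\ N)}}q_j .$$

Average this inequality over the $N$ residues. The last sum becomes

$$\frac1N\sum_{j=s+1}^tq_j\le\beta\sum_{i=s}^t(\ell_i+d_i),$$

and (8) follows. □

**Proof of Theorem 1.** At time $0$ every scenario starts at $j=0$. Since $a_0=0$, $\gamma\ge\gamma_0$ and $L\ge L_0$, inequality (3) shows that the policy induced by $\kappa^*$ has $J_{0,\infty}\le0$.

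By Lemma 1 and induction, an admissible policy exists at every later time, whichever admissible policies were selected before, and all $a_k$ are finite. Lemma 2 with $s=0$ and $t=T$ gives (12). □

For Remark 3, note that the upper bounds in Lemma 1 use only that $a_{k+1}$ does not exceed the supremum in (7). In Lemma 2, rounding down replaces $q_j$ by $q_j+\eta_j$.

## Appendix B. Proof of Theorem 2

**Proof of Lemma 3.** Assumption 2 gives $f(0,0)=0$ and $h(0)=0$. In (7) at time $i$, take the scenario with $j=i$, $\hat x_i=0$ and $\hat v_i=y_i$. It gives

$$a_{i+1}\ge a_i-\gamma|y_i|^p-Lc^p|u_i|^p\ge a_i-c^pL\,m_i .$$

Consequently,

$$a_j\le a_k+c^pL\,D_k\qquad(j\in I_k). \tag{B1}$$

Inequality (3), with zero initial state and zero disturbances, shows that $\kappa^*$ responds to zero outputs with zero inputs. Define $\pi$ by starting $\kappa^*$ at time $k-N$ and feeding it $N$ zeros before $y_k$:

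$$\pi_i:=\kappa^*_{i-k+N}(0,\dots,0,y_k,\hat y_{k+1},\dots,\hat y_i),\qquad i\ge k .$$

Take a scenario under $\pi$ on $\mathbb Z_{[j,t]}$. We construct an auxiliary trajectory of (2) on $\mathbb Z_{[k-N,t]}$, where negative times are allowed.

- Before time $j$, its state, input and disturbances are zero. The one exception is that, if $j>k-N$, the process disturbance at time $j-1$ is $\hat x_j$.
- For $j\le i<k$, its state is $\hat x_i$, its input is zero, and its disturbances are
$$\tilde w_i=\hat w_i+f(\hat x_i,u_i)-f(\hat x_i,0),\qquad \tilde v_i=\hat v_i-y_i .$$
- From time $k$ on, it coincides with the scenario.

Its inputs and outputs vanish before time $k$. It is therefore a closed-loop trajectory under $\kappa^*$ started at $k-N$. Since $\max\{L_0,\gamma_0\}\le L$, inequality (3) gives

$$\sum_{i=j}^{k-1}\big(|\hat x_i|^p-\gamma_0\ell_e(\tilde w_i,\tilde v_i)\big)+\sum_{i=k}^t\big(\ell_c(\hat x_i,\hat u_i)-\gamma_0\ell_e(\hat w_i,\hat v_i)\big)\le L|\hat x_j|^p .$$

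By (1), (9) and Assumption 2,

$$\gamma_0\ell_e(\tilde w_i,\tilde v_i)\le\gamma\,\ell_e(\hat w_i,\hat v_i)+\gamma_0\varepsilon^{1-p}c^p\,m_i .$$

Restoring the terms $|u_i|^p\le m_i$ and using $\gamma\ge\gamma_0$, we obtain

$$\Psi\le a_j+\big(1+\gamma_0\varepsilon^{1-p}c^p\big)D_k .$$

Together with (B1), this gives $\Psi\le a_k+GD_k$. □

**Proof of Theorem 2.**

*Step 1: feasibility.* We argue by induction on $k$. By Lemma 3, the bound $a_k+GD_k$ can be met. If $k$ is not a renewal time, then $H_{k-1}\ge2$, and Lemma 1 shows that $b_{k-1}$ can be met. The smaller of these bounds can thus be met, and Lemma 1 keeps $a_{k+1}$ finite.

*Step 2: an estimate between renewals.* Set $\ell_i=0$ for $i<0$, $d_{-1}=|x_0|^p$, and $d_i=0$ for $i<-1$. Write

$$S(s,t):=\sum_{i=s}^t\ell_i,\qquad W(s,t):=\sum_{i=s}^td_i .$$

By Assumption 2, for $i\ge-1$,

$$m_i\le\bar c(\ell_i+d_i),\qquad |x_{i+1}|^p\le\bar c(\ell_i+d_i). \tag{B2}$$

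Let $\tau<\tau'$ be consecutive renewal times, and let $\tau\le s\le t<\tau'$. Rule R gives $b_t\le b_s\le a_s+GD_s$. Since $\beta\le\varepsilon$, Lemma 2 implies

$$(1-\varepsilon)S(s,t)\le(\gamma+\varepsilon)W(s,t)+GD_s+L|x_s|^p .$$

We have $\varepsilon\le1/2$, $\gamma+\varepsilon\le G$ and $L\le G$. With $M:=4\bar cG$, the bounds (B2) give

$$S(s,t)\le M\big[S(s-N,s-1)+W(s-N,t)\big]. \tag{B3}$$

Adding $MS(s,t)$ to both sides yields

$$S(s,t)\le\rho\big[S(s-N,t)+W(s-N,t)\big],\qquad \rho:=\frac M{M+1}\ge\frac12. \tag{B4}$$

*Step 3: exponential decay.* We use the classical passage from a bound on tail sums to geometric decay. Put $E_k:=S(k-N,k-1)$ and $\mu:=\rho^{1/N}$.

For $\tau<k\le\tau'$, let $\nu=\lfloor(k-\tau)/N\rfloor$. Apply (B4) with $t=k-1$ and $s=k-N,\dots,k-\nu N$. The remaining sum of costs is at most $S(\tau-N,k-1)$, which we bound by (B3) with $s=\tau$. This gives

$$E_k\le\rho^\nu\big[(M+1)E_\tau+M\,W(\tau-N,k-1)\big]+\sum_{i=1}^{\nu}\rho^i\,W(k-(i+1)N,\,k-1).$$

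For $j\ge\tau-N$ we have $\rho^\nu\le2\mu^{k-\tau}\le4\mu^{k-j}$. The coefficient of $d_j$ in the last sum is at most

$$\frac{\rho^{(k-j)/N-1}}{1-\rho}\le2(M+1)\mu^{k-j}.$$

Since $6(M+1)\le K$, it follows that

$$E_k\le K\Big[\mu^{k-\tau}E_\tau+\sum_{j=\tau-N}^{k-1}\mu^{k-j}d_j\Big],\qquad \tau<k\le\tau'. \tag{B5}$$

Now $\mu\le e^{-1/(N(M+1))}\le\lambda^2$ and $K\lambda^{N_0}\le1$. Because $\tau'-\tau\ge N_0$,

$$E_{\tau'}\le\lambda^{\tau'-\tau}E_\tau+K\sum_{j=\tau-N}^{\tau'-1}\lambda^{\tau'-j}d_j .$$

We have $E_0=0$. Since $N_0\ge N$, each $j$ belongs to at most two of the intervals $\mathbb Z_{[\tau-N,\tau'-1]}$. Iteration therefore gives $E_\tau\le2K\sum_{j<\tau}\lambda^{\tau-j}d_j$ at every renewal time. Substituting into (B5),

$$E_k\le3K^2\sum_{j<k}\lambda^{k-j}d_j\qquad(k\ge0). \tag{B6}$$

As $\ell_k\le E_{k+1}$, this proves (i).

*Step 4: under (14), every positive renewal time satisfies (11).* By the hypotheses of (ii), $d_j\le R$ for all $j$. Since $\lambda/(1-\lambda)\le NK$, inequality (B6) gives $E_k\le3NK^3R$. By (B2),

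$$GD_k\le\bar cG(E_k+NR)\le NK^4R. \tag{B7}$$

Suppose that, after a renewal time $\tau$, the test (11) fails for every $k\in\mathbb Z_{[\tau+N_0,\tau+N_c]}$. For $k\ge\tau$, let $Z_k\ge\delta$ denote the right-hand side of (11). At each failing time $Z_k<GD_k$, so

$$Z_{k-N}=Z_k-\varepsilon D_k<e^{-\varepsilon/G}Z_k .$$

Apply this at $k=\tau+N_c,\ \tau+N_c-N,\dots$, as long as $k\ge\tau+N_0$. There are at least $(N_c-N_0)/N$ such times. With (B7), we obtain

$$\delta<\exp\Big(-\frac{\varepsilon(N_c-N_0)}{NG}\Big)\,NK^4R .$$

This contradicts (14).

*Step 5: the gain.* For consecutive renewal times $\tau<\tau'$, Lemma 1 gives $a_{\tau'}\le b_{\tau'-1}\le b_\tau$. By Step 4,

$$b_{\tau'}=a_{\tau'}+GD_{\tau'}\le b_\tau+\delta+\varepsilon\sum_{i=\tau}^{\tau'-1}m_i .$$

Since $b_0=0$ and $b_k$ does not increase between renewals, (B2) yields

$$b_T\le\delta T+\bar c\,\varepsilon\sum_{i=0}^T(\ell_i+d_i).$$

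Apply Lemma 2 with $s=0$ and $t=T$. Since $\beta+\bar c\varepsilon\le2\bar c\varepsilon$, we obtain (15). □

## Appendix C. Proof of Theorem 3

**Part (i).** Take $N_e=N$ and $\varepsilon=\beta\le1/2$ in (9). Use an infinite forward window and no renewals. That is, select any policy with $J_{k,\infty}(\pi)\le b_k$, where

$$b_0=0,\qquad b_k=\min\{b_{k-1},\,a_k+GD_k\}.$$

Lemmas 1 and 3 give feasibility. Since $b_k\le0$, Theorem 1 gives the stated level.

If $D_k=0$ and $y_k=0$, the scenario with $j=t=k$, zero state and zero disturbances shows that

$$a_k+|u_k|^p\le b_k\le a_k .$$

Hence $u_k=0$, and the controller is $N$-forgetting. The same argument applies to Rule R.

**Part (ii).** The lower bound was proved in Example 2. It remains to verify the assumptions for (16).

The function $\phi$ is $6$-Lipschitz, and each state component enters at most one component of $f$. The Lipschitz constants of $f$ and $h$ are thus independent of $n$. Also $0\le\phi(s)\le\min\{|s|,s^2\}$, which gives Assumption 2 with $c=3$.

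We claim that, for $\alpha\in[1/3,4/3]$, $\theta\in[0,1]$ and $s\in\mathbb R$,

$$s^2+\alpha\phi(s)-(2s-\theta)^2\le\alpha\theta. \tag{C1}$$

If $s\le5/6$, then $\phi(s)=0$ and the left-hand side is at most $\theta^2/3\le\alpha\theta$.

If $s\ge5/6$, the left-hand side minus the right-hand side has derivative $2(2s-\theta)-\alpha\ge0$ in $\theta$. It therefore suffices to take $\theta=1$, where the difference equals

$$(1-s)(3s-1)-\alpha(1-\phi(s)).$$

This is nonpositive for $s\ge1$. For $5/6\le s\le1$ it equals $(1-s)(3s-1-6\alpha)\le0$. This proves (C1).

Now apply the controller (17). By causality and nonnegativity of $\ell_c$, it suffices to prove

$$\sum_{k\ge0}(\ell_k-4d_k)-4|x_0|^2\le0 \tag{C2}$$

for disturbances that vanish after a finite time. Only finitely many terms are then nonzero. We group them along the diagonals of the chain.

For $k\ge0$, diagonal $k$ contains the following terms:

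- the states $s_i=x^i_{k+i}$ for $0\le i\le n+1$;
- the disturbances $\omega_i=w^i_{k+i-1}$ for $1\le i\le n+1$;
- the input $u=u_{k+n}$ and the noise $v_k$;
- the term $-4s_0^2$, which comes from $w^0_{k-1}=s_0$ if $k\ge1$, and from the initial state if $k=0$.

Put $\theta=\phi(2s_0)$. Let $\alpha=4/3$ if $u=0$, and $\alpha=1/3$ if $u=1/3$. At the end of the chain,

$$s_{n+1}^2-4\omega_{n+1}^2\le\tfrac43(1-3u)^2\phi(s_n)^2\le\alpha\phi(s_n).$$

We have $4\omega_i^2=(2s_i-\phi(s_{i-1}))^2$ for $2\le i\le n$, and $4\omega_1^2=(2s_1-\theta)^2$. Applying (C1) for $i=n,\dots,1$ gives

$$\sum_{i=1}^{n+1}(s_i^2-4\omega_i^2)\le\alpha\theta .$$

The contribution of the diagonal to (C2) is therefore at most

$$\Delta:=-3s_0^2+\alpha\theta+u^2-4(y_k-\theta)^2 .$$

If $\theta>0$, then $s_0>5/12$ and so $3s_0^2>1/2$. There are three cases.

- If $\theta=0$, then $\Delta\le u^2-4y_k^2\le0$ by (17).
- If $\theta>0$ and $u=1/3$, then $\Delta<-\frac12+\frac13+\frac19<0$.
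- If $\theta>0$ and $u=0$, then $y_k<1/4$, and
$$\Delta<-\tfrac12+\tfrac43y_k+\tfrac43(\theta-y_k)-4(\theta-y_k)^2\le-\tfrac12+\tfrac13+\tfrac19<0 .$$

The remaining diagonals start at time $0$ from a component $s=x^i_0$ with $i\ge1$. They involve only inputs applied before time $n$, which vanish. By the same backward induction, each contributes at most $s^2+\frac43\phi(s)-4s^2\le0$.

Every term of (C2) belongs to exactly one diagonal. Hence (C2) holds, and Assumption 1 is satisfied with $\gamma_0=L_0=4$. □
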